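# Optimal Pruning of Stochastic Derivatives and a Square-Root Law for Reverse-Mode AD

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse-mode automatic differentiation (AD) computes the gradient of a smooth program for the price of a few runs. For a program with $n$ discrete random draws, the coupled unbiased estimator given by stochastic derivatives needs one run per draw. Pruning saves these runs, but it selects perturbations before their final effects are known, and can lose a factor of $n$ in variance. We construct an unbiased reverse-mode estimator that competes with pruning rules which know every effect in advance. When each draw has its own logit parameter, it uses $O(m\log n)$ runs on average, and its variance is at most six times the second moment of the best rule keeping $m\ge1$ perturbations. This holds for each program, without smoothness, monotonicity or independence assumptions, and the logarithm is necessary. An explicit bound covers shared parameters. As a consequence, for the probability of any event, $O(\sqrt{n\log n})$ expected runs match the second moment of the unpruned estimator up to a constant factor. Every black-box method needs $\Omega(\sqrt n)$.

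## 1 Introduction

Gradient-based optimization scales because a backward pass delivers all partial derivatives of a smooth program at a constant multiple of its running time [2]. Discrete randomness disrupts this. The effect of a coin flip is a finite difference between two executions, and a program with $n$ coins has $n$ such differences. Arya, Schauer, Schäfer and Rackauckas [1] organize these differences into a *stochastic derivative*, which they propagate in forward mode. They leave two problems open: making reverse mode unbiased while keeping it coupled to the primal run, and reducing the variance that their pruning step introduces. How many runs does a coupled, unbiased, low-variance gradient require?

The direct approach reruns the program once for each flipped coin, obtaining contributions $c_1,\dots,c_n$. Pruning instead keeps one index $K$, drawn with probabilities $\pi_k$, and returns $c_K/\pi_K$. By Cauchy–Schwarz, its second moment satisfies

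$$\sum_k \frac{\|c_k\|^2}{\pi_k}\;\ge\;\Big(\sum_k\|c_k\|\Big)^2, \tag{1.1}$$

with equality when $\pi_k\propto\|c_k\|$. The right side does not grow when irrelevant coins are added, and it can be $n$ times smaller than the value for uniform $\pi$. However, computing the optimal $\pi$ appears to require the $n$ runs that pruning was meant to avoid.

We show that perturbations can be sampled in exact proportion to their effect on the output without computing those effects first. We call the method *branching bisection*. It has three properties.

- **Unbiasedness.** The estimator is exactly unbiased under arbitrary discrete control flow. Each term comes from two runs that differ in a single random number.
- **Reverse-mode cost.** Each sampled perturbation costs $O(\log n)$ runs on average and one backward pass, regardless of the number of parameters.
- **Near-optimal variance.** The variance satisfies an oracle inequality against all pruning rules, program by program (Theorem 2.6). A variant has a deterministic budget and no tuning parameter (Theorem 2.7).

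For gradients of probabilities we prove matching lower bounds (Theorem 3.6). Suppose at most $s$ draws are decisive on average. Reaching the variance level of the unpruned estimator then takes $\Theta(s\log n)$ runs for $1\le s\le n^{1/2-\varepsilon}$, and $\Theta(n/s)$ runs for $\sqrt n\le s\le n$. The worst case over all events lies between $\sqrt n$ and $\sqrt{n\log n}$.

### 1.1 Related work

Estimators that evaluate one alternative per draw include smoothed perturbation analysis [3], local expectation gradients [4] and the estimator of Tokui and Sato [5]. Randomized versions keep only a few alternatives [1, 3, 6]. The score function method [7] and antithetic variants such as DisARM [8] use a constant number of runs. In their basic black-box forms, these methods choose their evaluation points and coefficients without looking at the outputs. Proposition 3.4 shows that every such method needs $\Omega(n)$ runs on a family where ours needs $O(\log n)$.

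ADEV [9] and its reverse-mode counterpart [10] establish the correctness of program transformations. GradInf [11] treats the choice of alternative paths as an inference problem, and obtains large empirical gains from variable elimination and twisted sequential Monte Carlo. Our aim is a cost and variance guarantee that needs no model structure.

Sampling coordinates in proportion to their size is the standard way to sparsify a gradient that has already been computed [12]. Compressed sensing recovers sparse gradients of smooth functions from few evaluations [13], but it relies on approximate linearity, which discrete programs lack.

The closest technique comes from property testing. Chakrabarty and Seshadhri [14], following Belovs and Blais [15], find influential edges of a Boolean function by binary search on random walks of dyadic lengths. This gives a monotonicity tester whose cost scales with the total influence, and they note a crossover at influence $\sqrt n$. We borrow their search. It finds edges with unequal and unknown probabilities, which suffices for testing but not for unbiased estimation. For *monotone* functions, a monotone path contains at most one influential edge. This permits estimating the influence [16] and sampling such edges almost uniformly in the middle layers of the cube [17].

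Our contribution is the branching step, which accounts exactly for the edges that binary search misses, together with its variance analysis. The decomposition into independently estimated scales is in the spirit of multilevel Monte Carlo [18].

## 2 Optimal pruning of stochastic derivatives

We first set up the benchmark and then construct the estimator. Complete proofs are in Appendix A. For a random vector we write $\operatorname{Var}G=\mathbb E\|G-\mathbb EG\|^2$.

### 2.1 Programs and their perturbations

**Definition 2.1.** A *program with $n\ge2$ draws* takes a parameter $\theta\in\mathbb R^d$ and uniformly distributed seeds $\omega\in[0,1]^n$. For $k=1,\dots,n$ it computes a logit $\lambda_k(\theta;b_1,\dots,b_{k-1})$ and sets

$$p_k=(1+e^{-\lambda_k})^{-1},\qquad b_k=\mathbf 1\{\omega_k\ge1-p_k\}.$$

It returns $F(\theta;b)\in\mathbb R$. For each fixed $b$, the functions $\lambda_k$ and $F$ are differentiable in $\theta$. A *run* is an evaluation at chosen seeds.

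The dependence on $b$ is unrestricted. Branches and bounded loops are therefore allowed, with unused draws as padding.

Fix $\theta$ and write $f(\omega)$ for the output. Let $\delta=\nabla_\theta F$ and $a_k=\nabla_\theta\lambda_k$, with $b$ held at its sampled value. Each is obtained by one ordinary backward pass. Let $\Delta_k$ be the output with $b_k$ forced to $1$ minus the output with $b_k$ forced to $0$, where later draws are recomputed from their own seeds. Put

$$r_k=|b_k-p_k|,\qquad c_k=\tfrac12\,r_k\,\Delta_k\,a_k .$$

Here $r_k$ is the probability of the outcome that did not occur. The vector $c_k$ is the contribution of draw $k$ to the average of the left and right stochastic derivative estimates of [1]. We have

$$\nabla_\theta\,\mathbb E[F]=\mathbb E[\delta]+\Gamma,\qquad \Gamma=\mathbb E\sum_kc_k . \tag{2.1}$$

The pathwise term $\delta$ is cheap and common to all estimators below, so we omit it. An estimator is *unbiased* if its mean is $\Gamma$. We call $\sum_kc_k$ the *unpruned estimator*.

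For $j=0,1,2$ define

$$I_j=\sum_k\mathbb E\big[r_k|\Delta_k|\,\|a_k\|^j\big],\qquad I=I_0 .$$

The *total influence* $I$ is the expected absolute change in the output when one seed is resampled, summed over the seeds.

In an *offset program*, each draw has its own parameter: $d=n$, $\lambda_k=\theta_k+\lambda_k^0(b_1,\dots,b_{k-1})$, and $F$ does not depend on $\theta$. Then $a_k$ is the basis vector $e_k$.

### 2.2 Pruning with foresight

**Definition 2.2.** A *pruning rule* is a family of random weights $W=(W_k)$ with $\mathbb E[W_kc_k\mid\omega]=c_k$. It *keeps* the indices with $W_k\ne0$ and returns $\sum_kW_kc_k$. Its *unsigned second moment* is

$$M(W)=\mathbb E\Big\|\sum_k|W_kc_k|\Big\|^2,$$

where absolute values are taken coordinatewise. We write $U$ for the value at $W\equiv1$.

The weights may depend on the program and on all the $\Delta_k$, at no charge. The quantity $M(W)$ is the ordinary second moment whenever the kept terms cannot cancel. This covers every rule on an offset program. On arbitrary programs, it covers every rule that keeps a single perturbation, as the pruning of [1] does.

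### 2.3 Branching bisection

A *step* from $\omega$ chooses $k$ uniformly and replaces $\omega_k$ by a fresh seed, giving $\omega'$. A *walk* is a sequence of steps. Walks are reversible for the uniform distribution, and generating them requires no runs. For a step, set

$$df=f(\omega')-f(\omega),\qquad v(\omega,\omega')=\tfrac12\operatorname{sgn}(df)\,\big(b_k(\omega')-b_k(\omega)\big)\,a_k(\omega).$$

The function $v$ is symmetric in its arguments, and $\Gamma=n\,\mathbb E[\,|df|\,v\,]$. Thus we want to sample steps with intensity proportional to $|df|$.

A threshold $y$ *separates* two states if exactly one of their outputs exceeds $y$. Suppose $y$ separates the ends of a walk of length $2^j$. Then it separates the ends of exactly one half. Repeatedly passing to that half finds a step separated by $y$ in $j$ runs. We call this *bisection*.

Bisection alone is biased, because it misses crossings of $y$ that cancel in pairs. These can be located exactly. Let $L=\lceil\log_2n\rceil$ and $N=2^L$, and consider the binary tree of dyadic blocks of a walk of length $N$. Call a block *odd* if $y$ separates its ends. Call an odd block *maximal* if it is the root or its sibling is also odd.

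**Lemma 2.3.** For each $y$, bisection is a bijection from the maximal odd blocks to the steps separated by $y$.

Two siblings of length $t$ look like two independent walks from their common endpoint. Inspecting all $N/t$ blocks would be too expensive. We therefore use one walk as a probe, and branch into many walks from the same point only when the probe changes the output.

> **Branching bisection with resolution $h>0$.** Do the following independently for each scale $t=1,2,4,\dots,N$.
>
> 1. Draw uniform seeds $x_t$ and walk $t$ steps to $z_t$. Run the program at both points. Let $J_t$ be the interval of thresholds separating them.
> 2. Draw a Poisson process of thresholds on $J_t$ with intensity $n/(th)$.
> 3. For each threshold $y$:
>    - If $t=N$, bisect the walk from item 1 and report the resulting step.
>    - If $t<N$, take a fresh walk of $t$ steps from $x_t$ and run the program at its end. If $y$ separates its ends, bisect it and report the resulting step.
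>
> Return $G_h=h\sum_{e\text{ reported}}v(e)$.

Each reported step needs one backward pass. Walks are stored as lists of replacements, so the bookkeeping takes $O(n)$ operations per run.

### 2.4 Unbiasedness and variance

For a bounded symmetric function $g$ of a step from uniform $\omega$, define

$$\gamma_g(\omega)=n\,\mathbb E\big[\,|df|\,g\mid\omega\big],\qquad \mu(g)=\mathbb E[\gamma_g],\qquad D(g)=n\,\mathbb E\big[(df)^2g^2\big].$$

**Proposition 2.4 (Exact sampling).** For every such real-valued $g$, the sum $T(g)=h\sum_{e\text{ reported}}g(e)$ satisfies

$$\mathbb E\,T(g)=\mu(g),\qquad \operatorname{Var}T(g)\le h\,\mu(g^2)+D(g)+3\,\mathbb E[\gamma_{|g|}^2].$$

The expected number of reported steps is $I/h$. The expected number of runs is at most $2(L+1)+2LI/h$.

*Proof sketch.* By reversibility, scale $t$ has the same mean as the contribution of all maximal odd blocks of length $t$ in one long walk. Lemma 2.3 then gives the total mean. A probe of length $t$ changes the output by at most $tI/n$ on average, which offsets the intensity $n/(th)$ in the cost. The scales partition the crossings, so their variances can be summed without losing a factor of $L$. ∎

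**Theorem 2.5 (Unbiased reverse mode).** For every program and every $h>0$, the estimator $G_h$ is unbiased, uses at most $2(L+1)(1+I/h)$ runs on average, and satisfies

$$\operatorname{Var}G_h\le5U+\tfrac h4I_2 . \tag{2.2}$$

The number of draws enters these bounds explicitly only through $L$. For example, consider an offset program with $h=I$. Averaging independent copies estimates all $n$ partial derivatives with total mean squared error $\varepsilon^2$ from

$$O\Big(\Big(1+\frac{U+I^2}{\varepsilon^2}\Big)\log n\Big)$$

expected runs.

Our main result compares (2.2) with pruning. Assume $I_1>0$, since otherwise all $c_k$ vanish. Put $\kappa=I_0I_2/I_1^2$, which measures the spread of the norms $\|a_k\|$. We have $\kappa=1$ when these norms equal a constant, as in offset programs. If they lie in $[\alpha_-,\alpha_+]$, then $\kappa\le\alpha_+/\alpha_-$.

**Theorem 2.6 (Oracle inequality).** Let $m>0$ and $h=I/m$. Then $G_h$ uses at most $2(L+1)(m+1)$ runs on average, and

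$$\operatorname{Var}G_h\le(5+\kappa)\,M(W)$$

for every pruning rule $W$ that keeps at most $m$ indices on average.

*Proof sketch.* Jensen's inequality gives $M(W)\ge U$. The argument behind (1.1) gives $M(W)\ge I_1^2/(4m)$. These bound the two terms of (2.2). ∎

### 2.5 A fixed budget without tuning

Unbiasedness holds for every $h$, but the choice $h=I/m$ requires knowing $I$. One more logarithm removes this requirement.

Let $m\ge1$ be an integer. Perform item 1 at every scale, and put $S_t=(n/t)|J_t|$ and $S=\sum_tS_t$. If $S=0$, return $0$. Otherwise draw $K=m(L+1)$ independent pairs $(t,y)$, choosing $t$ with probability $S_t/S$ and $y$ uniformly in $J_t$. Process each pair as in item 3, and return

$$\widehat G_m=\frac SK\sum_{e\text{ reported}}v(e).$$

**Theorem 2.7.** The estimator $\widehat G_m$ is unbiased and never uses more than $(L+1)(mL+2)$ runs. If $0<\alpha_-\le\|a_k\|\le\alpha_+$ whenever $\Delta_k\neq0$, then

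$$\operatorname{Var}\widehat G_m\le\big(5+3\alpha_+^2/\alpha_-^2\big)\,M(W)$$

for every pruning rule $W$ that never keeps more than $m$ indices.

## 3 The cost of differentiating discrete programs

### 3.1 Matching the unpruned estimator

For integer outputs there is a canonical resolution.

**Corollary 3.1.** If $f$ is integer-valued, then $G_1$ uses $O((1+I)\log n)$ runs on average and $\operatorname{Var}G_1\le7U$.

**Example 3.2 (Shortest paths).** Give each of the $n$ edges of a graph length $1$ or $2$ using independent coins. Let $f$ be the weighted distance between two vertices that are $\ell$ hops apart. A shortest path has at most $2\ell$ edges. Only resampling one of these can increase $f$, and then by at most $1$. By reversibility, increases and decreases contribute equally to $I$, so $I\le4\ell$. Hence $O(\ell\log n)$ runs replace $n+1$, on any graph.

**Example 3.3 (Percolation).** Let $f$ indicate a left-right crossing of a square with $n$ sites in critical site percolation on the triangular lattice, with one offset per site. The crossing probability stays away from $0$ and $1$, and the expected number of pivotal sites is $n^{3/8+o(1)}$ [19, 20]. Branching bisection therefore reaches variance $7U=n^{3/8+o(1)}$ in $n^{3/8+o(1)}$ runs. The score function estimator with any constant baseline has variance $\Omega(n)$, so it needs $n^{5/8-o(1)}$ runs.

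### 3.2 Lower bounds

The lower bounds use offset programs with independent fair coins, so that $\lambda_k=\theta_k=0$. A *black-box estimator* knows this, and learns about $F$ only by evaluating it at adaptively chosen points $b$. It is *linear* if it has the form $w_0+\sum_{j=1}^{\nu}w_jF(b^j)$, where the joint law of $\nu$, the points $b^j$ and the vectors $w_j$ does not depend on $F$.

**Proposition 3.4.** Let $C\ge1$. Suppose a black-box estimator is unbiased, has variance at most $CU$, and uses at most $Q$ runs on average, on each member of a family.

(a) If the estimator is linear and the family consists of the $2n$ functions $b_i$ and $1-b_i$, then $Q\ge n/(C+1)$.

(b) If the family consists of all functions $\langle\alpha,2b-\mathbf 1\rangle$ with $\alpha\in\mathbb R^n$, then $Q\ge n/(4C+2)$.

On the family in (a), $G_1$ uses at most $3(L+1)$ runs on average, an exponential improvement over every linear estimator. Part (b) shows that no black-box method can match the unpruned estimator with $o(n)$ runs on all real-valued programs. The next bound applies to binary outputs and arbitrary estimators.

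**Proposition 3.5.** For each odd $q\le n$ there is a family of $\{0,1\}$-valued functions, all with the same total influence $I\le\sqrt q/2$, with the following property. If a black-box estimator is unbiased with variance at most $V$ and at most $Q$ expected runs on each member, then

$$(640V+1)\,Q\ge0.4\,q\log_2\big(2\lfloor n/q\rfloor\big).$$

In particular, the logarithm in Theorem 2.6 is necessary. For $1\le m\le n^{1/2-\varepsilon}$, let $q$ be the largest odd integer at most $m^2$. The rule that keeps every nonzero $c_k$ keeps $2I\le m$ indices on average, and has $M(W)=I/8\le m/16$. Matching it up to a constant factor requires $\Omega_\varepsilon(m\log n)$ runs, even if $I$ is known.

### 3.3 The square-root law

An *event program* is an offset program with output in $\{0,1\}$. Its draws may be dependent and arbitrarily biased. For such programs,

$$U=I/8,\qquad\|\Gamma\|^2\le1/16 . \tag{3.1}$$

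Thus, when $I\ge1$, the variance of the unpruned estimator lies between $U/2$ and $U$.

Let $Q^*(n,s)$ be the least worst-case expected number of runs needed for an unbiased estimate with variance at most $s$, on all event programs with $I\le s$. Here the estimator has only black-box access to $F$.

**Theorem 3.6.**

(a) There is a single estimator, requiring no knowledge of $I$, that on every event program is unbiased, has variance at most $9U$, and uses $O(\sqrt{n\log n})$ runs on average.

(b) Let $C\ge1$. Every unbiased black-box estimator with variance at most $CU$ on all event programs uses at least $\sqrt n/(150C)$ runs on average on one of them.

(c) For fixed $\varepsilon>0$,

$$Q^*(n,s)=\begin{cases}\Theta(s\log n),&1\le s\le n^{1/2-\varepsilon},\\ \Theta(n/s),&\sqrt n\le s\le n.\end{cases}$$

*Proof sketch.* To reach variance $O(I)$, branching bisection needs about $I\log n$ runs and the score function needs about $n/I$. A short independent test chooses between them. Its errors are rare enough to be absorbed into the variance and the expected cost. The lower bounds follow from Proposition 3.5. ∎

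## 4 Limitations and outlook

Branching bisection attains the second moment of optimal pruning with logarithmic overhead, in the sense of Theorem 2.6. The gain is largest when the influence is concentrated on a small, unknown and run-dependent set of draws. There is no gain when all draws matter equally, as for a sum. Proposition 3.4(b) shows that progress in that regime must use more than black-box evaluations.

For shared parameters, the benchmark $M(W)$ ignores cancellation between kept perturbations, and our bound carries the factor $\kappa$. We do not know whether either restriction can be removed. The factor $\sqrt{\log n}$ between parts (a) and (b) of Theorem 3.6 is also open.

Except in Theorem 2.7, costs are expectations, and individual estimates can be much more expensive. We have assumed a bounded number of draws, and we report no implementation. It would be useful to combine the method with smoothing [1] or structured inference [11], so that bisection handles only the part of the gradient that they miss.

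## Appendix A: Proofs

### A.1 Preliminaries

At fixed $\theta$, the quantities $f,p_k,a_k,\Delta_k$ take finitely many values. Both $p_k$ and $a_k$ depend only on earlier seeds, and $\Delta_k$ does not depend on $\omega_k$. Write $\mathbb E_k$ for integration over $\omega_k$ alone. Then

$$\mathbb E_k[f\,(b_k-p_k)]=p_k(1-p_k)\Delta_k,\qquad \mathbb E_k[r_k]=2\,\mathbb E_k[r_k^2]=2p_k(1-p_k). \tag{A.1}$$

Differentiating the finite sum over $b$ gives

$$\nabla_\theta\mathbb E[F]=\mathbb E[\delta]+\mathbb E\Big[f\sum_k(b_k-p_k)a_k\Big]. \tag{A.2}$$

Together with (A.1), this proves (2.1).

Consider a step that resamples seed $k$. It leaves $a_k$ unchanged, so $v$ is symmetric. Given $\omega$, it changes $b_k$ with probability $r_k$, in which case $df=(b_k(\omega')-b_k(\omega))\Delta_k$. Otherwise $df=0$. Hence

$$|df|\,v=\tfrac12\Delta_ka_k\,\mathbf 1\{b_k\text{ changes}\}.$$

Write $v_i$ and $c_{k,i}$ for $i$th coordinates. Averaging over the step gives

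$$\gamma_{v_i}=\sum_kc_{k,i},\qquad\gamma_{|v_i|}=\sum_k|c_{k,i}|,\qquad\gamma_1=\sum_kr_k|\Delta_k|, \tag{A.3}$$

where $\gamma_1$ corresponds to $g\equiv1$. It also gives $\mu(1)=I$ and $\mu(\|v\|^2)=I_2/4$. By the second identity in (A.1),

$$D(v_i)=2\sum_k\mathbb E[c_{k,i}^2]\le2\,\mathbb E[\gamma_{|v_i|}^2],\qquad D(1)=2\sum_k\mathbb E[r_k^2\Delta_k^2]\le2\,\mathbb E[\gamma_1^2]. \tag{A.4}$$

Finally, $U=\sum_i\mathbb E[\gamma_{|v_i|}^2]$.

### A.2 Exact sampling

*Proof of Lemma 2.3.* A block of length at least two is odd exactly when one of its halves is odd and the other is not. An odd block other than the root is therefore maximal exactly when its parent is not odd.

Start from a step separated by $y$, and move to the parent for as long as the parent exists and is odd. This ends at a maximal odd block. Bisection from that block retraces the same path, because each odd block has a unique odd half. Conversely, bisection from a maximal odd block passes only through odd blocks, so climbing from its result returns to that block. The two maps are inverse. ∎

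*Proof of Proposition 2.4.*

**Step 1: Condition on the probes.** Let $\mathcal K$ be the $\sigma$-algebra generated by the walks in item 1. Let $e_{t,y}$ be the result of item 3 at scale $t$ and threshold $y$, with $g(e_{t,y})=0$ if nothing is reported. Define

$$Z_t(g)=\frac nt\int_{J_t}\mathbb E[g(e_{t,y})\mid\mathcal K]\,dy .$$

Given $\mathcal K$, the sum $T(g)$ is compound Poisson. Hence

$$\mathbb E[T(g)\mid\mathcal K]=\sum_tZ_t(g),\qquad\operatorname{Var}(T(g)\mid\mathcal K)=h\sum_tZ_t(g^2). \tag{A.5}$$

Each $Z_t(g)$ depends only on the probe at scale $t$, so these variables are independent. Also $|Z_t(g)|\le Z_t(|g|)$.

**Step 2: Represent every scale on one walk.** Let $\omega^0,\dots,\omega^N$ be a stationary walk. Write $df_j$ and $g_j$ for the values at step $j$, from $\omega^{j-1}$ to $\omega^j$. For a dyadic block $B$, let $\ell_{j,B}$ be the Lebesgue measure of the thresholds for which $B$ is maximal odd and bisects to step $j$. Integrating Lemma 2.3 over $y$ gives

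$$\sum_B\ell_{j,B}=|df_j|. \tag{A.6}$$

Put $X_B=\sum_{j\in B}\ell_{j,B}\,g_j$, where the sum runs over the steps of $B$. Then $Z_N(g)$ has the law of $(n/N)X_{\rm root}$.

Now let $B=[i,i+t]$ be a right child. By reversibility, $(\omega^i,\omega^{i-t})$ has the law of $(x_t,z_t)$. By the Markov property, given this pair, the walk on $B$ is a fresh walk from $\omega^i$. Moreover, $B$ is maximal odd exactly when $y$ separates $\omega^i$ from both $\omega^{i-t}$ and $\omega^{i+t}$. These are the conditions in items 2 and 3. Therefore

$$Z_t(g)\ \text{ has the law of }\ \frac nt\,\mathbb E[X_B\mid\omega^{i-t},\omega^i]. \tag{A.7}$$

**Step 3: The mean.** Time reversal preserves the law of the walk and exchanges left and right children. It commutes with bisection and leaves $g$ unchanged. Thus $\mathbb EX_B=(t/n)\,\mathbb EZ_t(g)$ for each of the $N/t$ blocks of length $t$. By (A.6),

$$\sum_t\mathbb EZ_t(g)=\frac nN\sum_B\mathbb EX_B=\frac nN\sum_{j=1}^N\mathbb E\big[|df_j|\,g_j\big]=\mu(g). \tag{A.8}$$

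This proves the formula for the mean. Applied to $g^2$, it shows that the conditional variance in (A.5) has mean $h\mu(g^2)$.

**Step 4: The scales $t<N$.** In this step and the next, assume $g\ge0$. Define

$$A_{j,B}=n\,\mathbb E[\ell_{j,B}\,g_j\mid\omega^0,\dots,\omega^{j-1}]\ge0 .$$

By (A.6) and the Markov property, $\sum_BA_{j,B}=\gamma_g(\omega^{j-1})$.

For a right child $B=[i,i+t]$, every step $j\in B$ has $j-1\ge i$. By the tower property, the variable on the right of (A.7) equals

$$\frac1t\sum_{j\in B}\mathbb E[A_{j,B}\mid\omega^{i-t},\omega^i].$$

Jensen's inequality gives $\mathbb E[Z_t(g)^2]\le t^{-1}\sum_{j\in B}\mathbb E[A_{j,B}^2]$. Average this over the $N/(2t)$ right children of length $t$, and then sum over $t$. Since the $A_{j,B}$ are nonnegative,

$$\sum_{t<N}\mathbb E[Z_t(g)^2]\le\frac2N\sum_j\sum_B\mathbb E[A_{j,B}^2]\le\frac2N\sum_j\mathbb E\Big[\Big(\sum_BA_{j,B}\Big)^2\Big]=2\,\mathbb E[\gamma_g^2].$$

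**Step 5: The scale $t=N$.** Put $\xi_j=|df_j|\,g_j$, so that $0\le X_{\rm root}\le\sum_j\xi_j$. For $i<j$, condition on $\omega^i,\dots,\omega^{j-1}$. Then $\xi_i$ and $\xi_j$ are independent. Their conditional means are $\gamma_g(\omega^i)/n$ and $\gamma_g(\omega^{j-1})/n$, where the first uses reversibility and the symmetry of $g$. Cauchy–Schwarz gives $\mathbb E[\xi_i\xi_j]\le\mathbb E[\gamma_g^2]/n^2$. Since $\mathbb E[\xi_j^2]=D(g)/n$ and $n\le N$,

$$\mathbb E[Z_N(g)^2]\le D(g)+\mathbb E[\gamma_g^2]. \tag{A.9}$$

For general $g$, apply Steps 4 and 5 to $|g|$. Independence of the scales yields

$$\operatorname{Var}\sum_tZ_t(g)\le\sum_t\mathbb E[Z_t(|g|)^2]\le D(g)+3\,\mathbb E[\gamma_{|g|}^2]. \tag{A.10}$$

The law of total variance now gives the stated bound.

**Step 6: The cost.** Taking $g=1$ shows that $I/h$ steps are reported on average. Every bisection reports a step and uses at most $L$ runs.

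The triangle inequality and stationarity give $\mathbb E|J_t|\le tI/n$. Each of the $L$ scales $t<N$ therefore starts at most $I/h$ fresh walks on average, at one run each. The probes use $2(L+1)$ runs. The expected total is at most $2(L+1)+2LI/h$. ∎

### A.3 Comparison with pruning

*Proof of Theorem 2.5.* Apply Proposition 2.4 to each $g=v_i$. By (A.3), the mean is $\Gamma$. By (A.4), the variances sum to at most $h\mu(\|v\|^2)+2U+3U$, which is (2.2). ∎

*Proof of Theorem 2.6.* Coordinatewise, $\mathbb E[\,|W_kc_k|\mid\omega]\ge|c_k|$. Jensen's inequality gives $M(W)\ge U$. Also $M(W)\ge\mathbb E\sum_k\|W_kc_k\|^2$. By Jensen's inequality and Cauchy–Schwarz,

$$\frac{I_1}2=\mathbb E\sum_k\|c_k\|\le\mathbb E\sum_k\mathbf 1\{W_k\ne0\}\,\|W_kc_k\|\le\sqrt{m\,M(W)} .$$

With $h=I/m$, the second term of (2.2) is $\kappa I_1^2/(4m)\le\kappa M(W)$. ∎

*Proof of Theorem 2.7.* Each threshold costs at most $L$ runs, which gives the budget.

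Given $\mathcal K$, the $i$th coordinate of $\widehat G_m$ has mean $\sum_tZ_t(v_i)$. So $\widehat G_m$ is unbiased by (A.8). By (A.10) and (A.4), its conditional mean has variance at most $5U$.

Put $Y_t=Z_t(1)$ and $Y=\sum_tY_t$. When $S>0$, each of the $K$ independent trials reports a step with conditional probability $Y/S$. A reported step has $\|v\|\le\alpha_+/2$. Thus

$$\operatorname{Var}(\widehat G_m\mid\mathcal K)\le\frac{\alpha_+^2}{4K}\,SY .$$

We bound $\mathbb E[SY]=\sum_{t,t'}\mathbb E[S_tY_{t'}]$ in three parts.

*Distinct scales.* These are independent, with $\mathbb ES_t\le I$ and $\mathbb EY=I$. They contribute at most $LI^2\le L\,\mathbb E[\gamma_1^2]$.

*Equal scales $t<N$.* For a walk started at $x$, let

$$\zeta_t(x)=\frac nt\,\mathbb E\big[|f(\omega^t)-f(x)|\big]\le\frac1t\sum_{j=0}^{t-1}\mathbb E[\gamma_1(\omega^j)\mid\omega^0=x].$$

Then $\mathbb E[S_t\mid x_t]=\zeta_t(x_t)$. Extending the integral defining $Y_t$ from $J_t$ to $\mathbb R$ gives $Y_t\le\zeta_t(x_t)$. By Jensen's inequality and stationarity,

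$$\mathbb E[S_tY_t]\le\mathbb E[\zeta_t(x_t)^2]\le\mathbb E[\gamma_1^2].$$

*The scale $N$.* Here $S_N=Y_N$, so (A.9) and (A.4) give $\mathbb E[S_NY_N]\le3\,\mathbb E[\gamma_1^2]$.

Altogether $\mathbb E[SY]\le(2L+3)\,\mathbb E[\gamma_1^2]$, and so

$$\operatorname{Var}\widehat G_m\le5U+\frac{3\alpha_+^2}{4m}\,\mathbb E[\gamma_1^2].$$

If $W$ never keeps more than $m$ indices, Cauchy–Schwarz and Jensen's inequality give

$$M(W)\ge\frac1m\,\mathbb E\Big[\Big(\sum_k\|W_kc_k\|\Big)^2\Big]\ge\frac1m\,\mathbb E\Big[\Big(\sum_k\|c_k\|\Big)^2\Big]\ge\frac{\alpha_-^2}{4m}\,\mathbb E[\gamma_1^2].$$

Combining this with $M(W)\ge U$ completes the proof. ∎

*Proof of Corollary 3.1.* For integer outputs, $|\Delta_k|\le\Delta_k^2$. By (A.1), $I_2/4\le2\sum_k\mathbb E\|c_k\|^2\le2U$. Apply Theorem 2.5 with $h=1$. ∎

### A.4 Lower bounds

*Proof of Proposition 3.4.*

(a) Let $A=\sum_{j=1}^\nu w_j(2b^j-\mathbf 1)^{\top}$, a matrix of rank at most $\nu$. Its $i$th column is the difference between the estimates for $b_i$ and $1-b_i$, computed with the same internal randomness. The two gradients are $\pm e_i/4$, so $\mathbb E\operatorname{tr}A=n/2$.

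Since $\operatorname{tr}A\le\sqrt\nu\,\|A\|_F$, Cauchy–Schwarz gives $n^2/4\le Q\,\mathbb E\|A\|_F^2$. Each function in the family has $U=\|\Gamma\|^2=1/16$, so each estimate has second moment at most $(C+1)/16$. Hence $\mathbb E\|A\|_F^2\le n(C+1)/4$, and the claim follows.

(b) Here $\Gamma=\alpha/2$ and $U=\|\alpha\|^2/4$. Twice the average of $R=\lceil2C\rceil$ independent copies estimates $\alpha$ with mean squared error at most $\|\alpha\|^2/2$.

Let $\alpha$ be standard Gaussian. Each run reveals one linear functional of $\alpha$. By induction on the queries, given the transcript, the component of $\alpha$ orthogonal to the queried vectors is still standard Gaussian on that subspace. The mean squared error is therefore at least $n-RQ$. Thus $n/2\ge n-RQ$, and $Q\ge n/(2R)\ge n/(4C+2)$. ∎

*Proof of Proposition 3.5.* Take $q$ disjoint groups of $w=\lfloor n/q\rfloor$ coins. In group $j$, choose an index $i_j$ and a sign $\sigma_j$, and write $\Xi_j=(i_j,\sigma_j)$. Let

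$$F(b)=\mathbf 1\Big\{\sum_{j=1}^q\sigma_j(2b_{i_j}-1)>0\Big\}.$$

Each chosen coin is pivotal with probability $\tau=2^{-(q-1)}\binom{q-1}{(q-1)/2}$. The standard central binomial bounds give $(2q)^{-1/2}\le\tau\le q^{-1/2}$. Hence

$$I=\frac{q\tau}2\le\frac{\sqrt q}2,\qquad\Gamma=\eta\sum_j\sigma_je_{i_j},\qquad\eta=\frac\tau4,\qquad\eta^2\ge\frac1{32q}.$$

Choose the $\Xi_j$ independently and uniformly. Average $R=\lfloor640V\rfloor+1$ independent copies of the estimator. Decode each $\Xi_j$ by rounding the coordinates in group $j$ to the nearest vector $\pm\eta e_i$.

These vectors are at distance at least $\sqrt2\,\eta$ from each other. A decoding error therefore forces squared error at least $\eta^2/2$ in that group. The error probabilities $\varepsilon_j$ satisfy

$$\frac1q\sum_j\varepsilon_j\le\frac{2V}{Rq\eta^2}\le\frac{64V}R\le\frac1{10}.$$

Let $H_2$ denote binary entropy. By independence and Fano's inequality [21], the mutual information between $\Xi$ and its decoding is at least

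$$\sum_j\big[(1-\varepsilon_j)\log_2(2w)-H_2(\varepsilon_j)\big]\ge q\big[0.9\log_2(2w)-H_2(0.1)\big]\ge0.4\,q\log_2(2w).$$

Here we used concavity of $H_2$ and $H_2(0.1)<0.47$.

On the other hand, the internal randomness of the estimator is independent of $\Xi$. Given that randomness, the possible complete answer strings form a binary prefix-free code. Their entropy is at most their expected length, whose average is at most $RQ$. By data processing, $RQ\ge0.4\,q\log_2(2w)$. ∎

### A.5 The square-root law

For an event program, $\Delta_k^2=|\Delta_k|$ and $a_k=e_k$, so (A.1) gives $U=I/8$. The variables $b_k-p_k$ are martingale differences with second moments at most $1/4$. By (A.2) and Bessel's inequality, $\|\Gamma\|^2\le\frac14\operatorname{Var}f\le1/16$. This proves (3.1).

By (A.2), the score estimator $f\sum_k(b_k-p_k)e_k$ is also unbiased. It uses one run and has variance at most $n/4$.

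*Proof of Theorem 3.6.*

(a) Let $K=\lceil\sqrt{n(L+1)}\rceil$. Evaluate both ends of $K$ independent steps from uniform seeds. Each step changes the output with probability $I/n$. If at least one does, return the average of $K$ fresh score estimates. Otherwise return a fresh copy of $G_1$.

Both estimates are unbiased and independent of the test, so the result is unbiased. The first is chosen with probability at most $KI/n$. By Corollary 3.1, the variance is at most

$$\frac{KI}n\cdot\frac n{4K}+7U=9U .$$

The second is chosen with probability at most $e^{-KI/n}$. Since $Ie^{-KI/n}\le n/(eK)$, the expected number of runs is at most

$$3K+e^{-KI/n}\big(2(L+1)+2LI\big)\le3K+2(L+1)+\frac{2Ln}{eK}\le4K+2(L+1).$$

(b) Apply Proposition 3.5 with $q$ the largest odd integer at most $n$, so that $q\ge n/2$. By (3.1) we may take $V=C\sqrt q/16$. Then

$$Q\ge\frac{0.4\,q}{40C\sqrt q+1}\ge\frac{0.4\sqrt q}{41C}\ge\frac{\sqrt n}{150C}.$$

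(c) If $I\le s$, then $G_1$ has variance at most $7s/8$ and uses $O(s\log n)$ runs on average. The average of $\lceil n/(4s)\rceil$ score estimates has variance at most $s$. This gives both upper bounds.

For the lower bounds, let $q$ be the largest odd integer at most $\min(n,s^2)$, so that $q\ge\min(n,s^2)/3$. The family in Proposition 3.5 has $I\le s$, and hence

$$Q^*(n,s)\ge\frac{0.4\,q\log_2(2\lfloor n/q\rfloor)}{641\,s}.$$

If $s\le n^{1/2-\varepsilon}$, then $2\lfloor n/q\rfloor\ge n^{2\varepsilon}$ and the bound is $\Omega(\varepsilon s\log n)$. If $s\ge\sqrt n$, it is $\Omega(n/s)$. ∎
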